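\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}

\begin{document}

\title*{The number of local maxima of the Wright-Fisher selection likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local maxima of the Wright-Fisher likelihood}
\institute{}
\maketitle

\abstract{In this paper we count the local maxima of the likelihood of the selection parameter of a haploid Wright-Fisher diffusion observed at equally spaced times. Monte Carlo maximum likelihood for this model has been justified under the assumption of a unique maximizer, and implemented with a local optimizer. We show that, for a small symmetric mutation rate $\mu$, the number of local maxima admits a bound that depends neither on the observations nor on their number, and that the best such bound is $\mu^{-1/4+o(1)}$ as $\mu\to0$. On the parameter space $[-\kappa,\kappa]$, with spacing $t$, it is $\mu^{o(1)}\min(e^{\kappa t/4},\mu^{-1/4})$. A maximum likelihood estimator always exists, but it need not be unique. The proofs rest on estimates of the transition density that are uniform in selection, mutation and the endpoints, and on the location of its complex zeros.}

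\section{Introduction}\label{sec:intro}

The likelihood of a discretely observed diffusion is rarely explicit, and a large literature is concerned with evaluating it. Much less is known about its shape, although it is the shape that decides whether a maximum likelihood estimator (MLE) is well defined and whether an optimizer will find it.

We study this question for the haploid Wright-Fisher diffusion
\begin{equation}\label{eq:sde}
dX_s=\tfrac12\big[\mu(1-2X_s)+\vartheta X_s(1-X_s)\big]ds+\sqrt{X_s(1-X_s)}\,dB_s ,
\end{equation}
which describes the frequency of one of two genetic types. Here $\mu>0$ is a known mutation rate, common to both types, and $\vartheta\in\mathbb R$ is the selection parameter. Given observations $x^0,\dots,x^n\in(0,1)$ at a fixed spacing $t>0$, the likelihood is
$$
\mathcal L^n(\vartheta)=\prod_{i=1}^n p_\vartheta(x^{i-1},x^i;t),
$$
where $p_\vartheta$ is the transition density of (\ref{eq:sde}).

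Garc\'ia-Pareja and Nobile \cite{GN}, building on \cite{BPR,JS}, construct an unbiased Monte Carlo estimator of the whole function $\mathcal L^n$. They prove that its maximizers converge to the MLE, assuming that the MLE lies in a compact set and is unique. Their experiments concern (\ref{eq:sde}) with equal spacing and weak mutation, and locate the maximum by Brent's method, which is a local search. This leads us to ask how many local maxima $\mathcal L^n$ can have.

One might expect only one. The log-likelihood of a continuously observed path is a concave parabola, see \cite{SJKS}, and that of independent stationary observations is also concave. Alternatively, one might expect the worst case to grow with $n$, as in the Cauchy location model, see \cite{Reeds}. Neither is correct. Let $\mathcal N(\mu,\kappa)$ be the supremum, over all $n$ and all observations, of the number of local maxima of $\mathcal L^n$ that lie in $[-\kappa,\kappa]$. We prove that
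\begin{equation}\label{eq:main}
\mathcal N(\mu,\kappa)=\mu^{o(1)}\min\big(e^{\kappa t/4},\,\mu^{-1/4}\big)\qquad\text{as }\mu\to0,
\end{equation}
uniformly in $\kappa\in(0,\infty]$. On the whole line the answer is thus $\mu^{-1/4+o(1)}$, whatever the spacing. In fact, the signs of the score can be prescribed at any $\mu^{-1/4+\varepsilon}$ points of a unit interval near $\vartheta=t^{-1}\log(1/\mu)$. We also show that, for small $\mu$, an MLE always exists and that some series have more than one.

The mechanism can be described informally. Between two observations at small distances $x$ and $y$ from the favoured boundary, the rare type is either lost and reintroduced by mutation, or survives throughout. These explanations have weights of roughly $\mu$ and $xye^{-|\vartheta|t/2}$. They balance at a value of $|\vartheta|$ that can lie anywhere between $0$ and $A=2t^{-1}\log(1/\mu)$, and there the likelihood has complex zeros at height about $2\pi/t$. The score is therefore analytic in a strip of that half-width and of length $A$, and we show that it cannot be very small at either end. Seen from the middle of the strip, the ends have harmonic measure of order $e^{-At/8}=\mu^{1/4}$, which is the source of the exponent.

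To our knowledge, no upper bound and no nontrivial lower bound for $\mathcal N$ has been available. For a related approximate likelihood, a single maximum is reported to be typical in \cite{GB}. The closest negative result is that of Buzbas and Joyce \cite{BJ}, who show that the stationary likelihood of $k$-allele models can be unbounded. Representations of $p_\vartheta$ suited to computation are given in \cite{SS} and, more recently, in \cite{SJR}, and strong selection limits are studied in \cite{FJ}. Our problem requires estimates that remain uniform as $\mu\to0$ and up to the boundary, which we derive from scratch.

In method, the closest work concerns Gaussian mixtures with bounded means. Their modes were counted by Jensen's formula in \cite{DYPS}, with matching constructions in \cite{KK,PW}, and we borrow this use of Jensen's formula. We also use exponential weights in the manner of Agmon \cite{Agmon} and an inequality for exponential sums of the type studied by Tur\'an \cite{Turan}. Our lower bound combines Stieltjes inversion with a Bernstein-Walsh inequality for rational functions.

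The paper is organized as follows. Section \ref{sec:rep} sets up the representation of the likelihood, and Section \ref{sec:dens} contains the estimates of the transition density. In Section \ref{sec:count} we prove (\ref{eq:main}). Section \ref{sec:tie} constructs a series with two global maximizers, and Section \ref{sec:conc} closes with some remarks.

\section{Representation of the likelihood}\label{sec:rep}

We first fix some notation. Write $\bar x=1-x$, $L=\log(1/\mu)$, $A=2L/t$ and
$$
\alpha(x)=\tfrac\mu2(1-2x),\qquad m(x)=(x\bar x)^{\mu-1},\qquad w(x,y)=\tfrac12\min(x+y,\bar x+\bar y).
$$
Let $G=\frac12x\bar x\,\partial_x^2+\alpha\,\partial_x$ be the neutral generator, and let $\phi(x;\vartheta)=\vartheta^2x\bar x/8+\vartheta\alpha(x)/2$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $t$ and may change from line to line. All results are for sufficiently small $\mu$. The threshold depends on $t$ and on fixed auxiliary parameters such as $\varepsilon$, but never on $\vartheta$ or on the observations. The symbol $o(1)$ refers to $\mu\to0$ and is uniform in the same sense.

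Let $k(x,y;\tau)$ be the neutral transition density with respect to $m(y)dy$. Girsanov's formula, in the form of Lemma 1 of \cite{GN}, gives
\begin{equation}\label{eq:K}
p_\vartheta(x,y;\tau)=m(y)e^{\vartheta(y-x)/2}K_\vartheta(x,y;\tau),\qquad
K_\vartheta=k\,\mathbb E\big[e^{-\vartheta^2I/8-\vartheta J/2}\big].
\end{equation}
The expectation is over the neutral bridge from $x$ to $y$, with $I=\int_0^\tau X_s\bar X_s\,ds$ and $J=\int_0^\tau\alpha(X_s)ds$. We omit $\tau$ when $\tau=t$.

The kernel $K_\vartheta$ is symmetric, entire in $\vartheta$, and satisfies the reflection identity $K_{-\vartheta}(x,y)=K_\vartheta(\bar x,\bar y)$. For real $\vartheta$ it is positive and continuous on $[0,1]^2$, and
$$
K_\vartheta(x,y;\tau)=\sum_{j\ge0}e^{-\lambda_j\tau}\psi_j(x)\psi_j(y).
$$
Here $0=\lambda_0<\lambda_1<\cdots$ are the eigenvalues of $\phi-G$, and the eigenfunctions $\psi_j$ are smooth on $[0,1]$ and orthonormal in $L^2(m)$, see \cite{SS}.

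Let $\tilde K_\vartheta$ be defined as $K_\vartheta$, but without the term in $J$. Since $0\le I\le\tau/4$ and $|J|\le\mu\tau/2$, for real $u,v$ we have $|\log(K_u/\tilde K_u)|\le\mu|u|\tau/4$ and
\begin{equation}\label{eq:cplx}
|K_{u+iv}|\le e^{v^2\tau/32}K_u,\qquad
|K_{u+iv}|\le e^{\mu|u|\tau/4}\tilde K_{\sqrt{u^2-v^2}}\quad(|v|\le|u|).
\end{equation}

We often use the two-constants theorem \cite{Ransford}. It states that if an analytic function is bounded by $M_2$ in a domain, and by $M_1$ on a part of the boundary that has harmonic measure $\omega$ at a given point, then it is bounded by $M_1^\omega M_2^{1-\omega}$ at that point.

Our starting point is the following estimate. A superscript $\nu$ indicates that the mutation rate $\mu$ is replaced by $\nu$.

\begin{lemma}\label{lem:neutral}
For $0<\nu\le2$ and $0<s\le t$,
$$
k^\nu(x,y;s)\le Cs^{-C}e^{-c(x-y)^2/s}(\nu+xy)(\nu+\bar x\bar y).
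$$
If also $s\ge t/8$, then $k^\nu(x,y;s)\ge c(\nu+xy)(\nu+\bar x\bar y)$.
\end{lemma}

\begin{proof}
Let $M_s$ be the pure death process started from infinity with rates $r_j=j(j+2\nu-1)/2$. The mixture representation of the neutral density \cite{Griffiths,JS} reads
$$
k^\nu(x,y;s)=\sum_{j\ge0}P(M_s=j)\sum_{l=0}^j\binom jl\frac{(xy)^l(\bar x\bar y)^{j-l}}{B(\nu+l,\nu+j-l)} .
$$
For $s\ge t/8$ we have $P(M_s=0)\ge c\nu$ and $P(M_s=j)\ge c$ for $j=1,2$. These three terms give the lower bound.

For the upper bound let $j\ge1$. The coefficients with $l\in\{0,j\}$ are at most $C\nu j^2$, and the others are at most $Cj^C\binom{j-2}{l-1}^2$. Since $(\sqrt{xy}+\sqrt{\bar x\bar y})^2\le1-(x-y)^2$, the inner sum is at most
$Cj^Ce^{-j(x-y)^2}(\nu+xy)(\nu+\bar x\bar y)$. As $r_1=\nu$, the term $j=0$ is at most $C\nu^2P(M_s\le1)$.

The time at which $M$ reaches $j$ is a sum of independent exponential variables, so Chernoff's bound gives $P(M_s>j)\le e^{j-j^2s/4}$ and $P(M_s\le j)\le e^{j^2s-cj}$. By the Cauchy-Schwarz inequality,
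$\mathbb E[(1+M_s)^Ce^{-M_s(x-y)^2}]\le Cs^{-C}e^{-c(x-y)^2/s}$, and the result follows.
\end{proof}

\section{The transition density under strong selection}\label{sec:dens}

We need three kinds of information on $K_\vartheta$: its exponential order for all endpoints, a precise description for very large $\vartheta$, and a precise description near the favoured boundary for $|\vartheta|<A$.

\subsection{A two-sided estimate}

The next lemma identifies the two competing weights of Section \ref{sec:intro}. The case $x+y\ge1$ is obtained by reflection.

\begin{lemma}\label{lem:two}
Let $\varepsilon>0$. For real $\vartheta$, $\gamma=|\vartheta|$, $\tau\in[t/2,t]$ and $x+y\le1$,
$$
\left|\log\frac{K_\vartheta(x,y;\tau)}{e^{-\gamma w(x,y)}(\mu+xye^{-\gamma\tau/2})(\mu+\bar x\bar y)}\right|\le\varepsilon\gamma+C_\varepsilon .
$$
\end{lemma}

\begin{proof}
It suffices to treat $\tilde K_\gamma$, for small $\varepsilon$ and with $C\varepsilon$ in place of $\varepsilon$. By Lemma \ref{lem:neutral} we may assume that $\gamma$ is large in terms of $\varepsilon$.

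\emph{Lower bound.} Consider the diffusion with mutation rate $\nu\in(0,2]$ and selection $-\gamma$, and let $f_s$ be its transition density with respect to its stationary law. The spectral expansion gives $f_s(z,z)\ge1$. Let $X,Y$ be independent copies started from $x\le y$. By reversibility, $f_{\tau-2s}(X_s,Y_s)$, $s\le\tau/4$, is a bounded martingale. Stopping it when the copies meet, we get for every $r$
$$
f_\tau(x,y)\ge P(X_{\tau/4}>r)\,P(Y_{\tau/4}\le r).
$$
Apply (\ref{eq:K}) and Lemma \ref{lem:neutral} over a final time step of length $\gamma^{-2}$. This shows that $X_{\tau/4}$ has density at most $C\gamma^C(\nu+z)m^\nu(z)$. Choose $r^\nu=\gamma^{-C'}$ with $C'$ large. Then $r\le\min(\nu,1/2)$ and $P(X_{\tau/4}\le r)\le1/2$. The comparison theorem places $Y$ below a neutral path, so $P(Y_{\tau/4}\le r)\ge c(\nu+\bar y)r^\nu$ by Lemma \ref{lem:neutral}. Since $K^\nu_{-\gamma}=e^{-\gamma(x+y)/2}f_\tau/\int e^{-\gamma z}m^\nu dz$, we obtain
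\begin{equation}\label{eq:low}
\tilde K^\nu_\gamma(x,y;\tau)\ge c\gamma^{-C}\nu(\nu+\bar x\bar y)\,e^{-\gamma(x+y)/2-\nu\gamma\tau/4}.
\end{equation}
The function $h=(z\bar z)^{1-\mu}$ satisfies $Gh=-(1-\mu)h$, and the $h$-transform of the neutral process killed at the boundary is the neutral process with mutation rate $2-\mu$. Discarding the paths that reach the boundary therefore gives
$$
\tilde K_\gamma(x,y;\tau)\ge e^{-\tau}h(x)h(y)\tilde K_\gamma^{2-\mu}(x,y;\tau).
$$
Using (\ref{eq:low}) with $\nu=\mu$ and with $\nu=2-\mu$, we find
$$
\tilde K_\gamma\ge c\gamma^{-C}e^{-\gamma w-\mu\gamma\tau/4}\big[\mu(\mu+\bar x\bar y)+xy\bar x\bar ye^{-\gamma\tau/2}\big].
$$
This is the required bound, because $xy\le\bar x\bar y$.

\emph{Upper bound.} Let $y'$ be the point of $[2\varepsilon,1-2\varepsilon]$ nearest to $y$. Convolve the two functions
$$
\min(|z-y'|+2\varepsilon,\ z+y',\ 2-z-y')\quad\text{and}\quad\min(z+y',\ 2-z-y')
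$$
with an even mollifier supported in $[-\varepsilon/2,\varepsilon/2]$, and multiply them by $1-\varepsilon$. Put $\tau'=\tau-\varepsilon/\gamma$, and let $\Psi(z,s)$ pass linearly from the first resulting function to the second as $s$ goes from $0$ to $\tau'$. Then $|\Psi'|\le1-\varepsilon$, where primes denote derivatives in $z$. Moreover, $\Psi=(1-\varepsilon)(z+y')$ for $z\le\varepsilon/2$, and symmetrically near $1$. Define $U=e^{-\gamma\Psi/2}P$, where
$$
P(z,s)=\mu^2+\mu(yz+\bar y\bar z+y\bar y)+y\bar yz\bar ze^{-\beta s},\qquad\beta=(1-\varepsilon)^2\gamma/2 .
$$
The quantity $e^{\gamma\Psi/2}(G-\partial_s-\gamma^2z\bar z/8)U$ equals
\begin{equation}\label{eq:super}
\Big(G-\partial_s-\frac\gamma2z\bar z\Psi'\partial_z\Big)P
+P\Big[\frac\gamma2(\partial_s-G)\Psi-\frac{\gamma^2}8z\bar z(1-\Psi'^2)\Big].
\end{equation}
On $[\varepsilon/2,1-\varepsilon/2]$ the term in $\gamma^2$ is at most $-c_\varepsilon\gamma^2P$, and the others are at most $C_\varepsilon\gamma P$. On $[0,\varepsilon/2]$ the square bracket is nonpositive. There the first operator sends $z$ and $z\bar ze^{-\beta s}$ to at most $\mu/2$, and $\bar z$ to at most $\varepsilon\gamma\bar z$. The other end is symmetric, so (\ref{eq:super}) is everywhere at most $(\varepsilon\gamma+1)P$.

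Since $\Psi(z,0)\le|z-y|+5\varepsilon$, Lemma \ref{lem:neutral} gives $k(z,y;\varepsilon/\gamma)\le C_\varepsilon e^{C\varepsilon\gamma}U(z,0)$. Dropping the potential after time $\tau'$ and applying It\^o's formula up to that time, we get $\tilde K_\gamma(x,y;\tau)\le C_\varepsilon e^{C\varepsilon\gamma}U(x,\tau')$. Finally, $\Psi(x,\tau')\ge2w(x,y)-C\varepsilon$, and $x+y\le1$ implies $P(x,\tau')\le3(\mu+xye^{-\beta\tau'})(\mu+\bar x\bar y)$.
\end{proof}

\subsection{The two leading eigenfunctions}

Let $\Sigma=\{|\vartheta|\ge\vartheta_0,\ |\arg\vartheta|\le\pi/4\}$, with $\vartheta_0$ a large constant. The first eigenfunction is $\psi_0(x)=e^{-\vartheta\bar x/2}Z^{-1/2}$, where $Z(\vartheta)=\int_0^1e^{-\vartheta z}m\,dz$. Denote by $Z_0$ the same integral over $[0,1/2]$. Since $m(z)=z^{\mu-1}(1+O(z))$ on that interval, we have in $\Sigma$
\begin{equation}\label{eq:Z}
Z_0=\Gamma(\mu)\vartheta^{-\mu}\big(1+O(\mu/|\vartheta|)\big),\qquad
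Z=Z_0+e^{-\vartheta}/\mu+O(|\vartheta e^{-\vartheta/2}|).
\end{equation}

\begin{lemma}\label{lem:eig}
For $\vartheta\ge0$ we have $\lambda_2\ge(1-\mu)\vartheta/2-4$. Moreover, $\lambda_1$ and a suitable choice of $\psi_1$ extend analytically to $\Sigma$, where $2\lambda_1=\mu\vartheta\coth(\vartheta/2)+O(\mu^2)$ and
$$
\psi_1(x)=(\mu\vartheta^\mu)^{1/2}e^{-\vartheta x/2}F(x)
\left[\frac{1+e^{-\vartheta}-2e^{-\vartheta\bar x}}{(1-e^{-\vartheta})(1+e^{-\vartheta})^{1/2}}+O(\mu)\right],
$$
with $|\log F(x)|\le C\mu\log\big(2/(\bar x+|\vartheta|^{-1})\big)$.
\end{lemma}

\begin{proof}
With $q=x\bar x$ and $\psi=q^{1-\mu}e^{-\vartheta q/2}$, a computation gives
$$
\frac{(\phi-G)\psi}{\psi}=1-\mu+\frac{(\vartheta q)^2}2-\Big(\frac52-\mu\Big)\vartheta q+\frac{(1-\mu x)\vartheta}2\ge\frac{(1-\mu)\vartheta}2-4 .
$$
Some nonzero combination $f$ of $\psi_0,\psi_1,\psi_2$ vanishes at $0$ and $1$. Integration by parts gives $\int f(\phi-G)f\,m\ge\int f^2\psi^{-1}(\phi-G)\psi\,m$, because the boundary terms are $O(q^{1+\mu})$. This proves the bound on $\lambda_2$.

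We construct $\psi_1$ from a Riccati equation. Let $\vartheta\in\Sigma$, $\rho=(x\bar x)^\mu e^{-\vartheta x}$ and $\langle f\rangle=\int f\rho/\int\rho$, and note that $|\int\rho|\ge c|\vartheta|^{-1-\mu}$. For continuous $f$ set
$$
\mathcal Tf(x)=\frac1{x\bar x\rho(x)}\int_x^1(f-\langle f\rangle)\rho=-\frac1{x\bar x\rho(x)}\int_0^x(f-\langle f\rangle)\rho .
$$
This function is continuous on $[0,1]$. Let $\|Y\|=\sup_x(\bar x+|\vartheta|^{-1})|Y(x)|$. If $|f|\le1+|\vartheta|x$, then $|\langle f\rangle|\le C$ and $\|\mathcal Tf\|\le C$. Indeed, for $x\le1/|\vartheta|$ the second expression is bounded, and for larger $x$ the first is at most $C|\vartheta|\bar x^{-1}\int_x^1e^{-|\vartheta|(z-x)/2}dz$.

As $|x\bar xY_1Y_2|\le|\vartheta|x\|Y_1\|\|Y_2\|$, the map $Y\mapsto\mathcal T(2\mu\vartheta x+x\bar xY^2)$ is a contraction of a ball $\|Y\|\le C\mu$. Its fixed point $Y$ is analytic in $\vartheta$. The function $F=\exp\int_0^xY$ obeys the stated bound, and for some number $\beta$ it solves
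\begin{equation}\label{eq:F}
(x\bar x\rho F')'=-(\beta+2\mu\vartheta x)\rho F .
\end{equation}
Put $2\lambda=\beta+2\mu+\mu\vartheta$. For $l=1,2$ we have
$|(\vartheta x\bar x)^\mu F^l-1|\le C\mu(|\vartheta x|^{1/2}+|\vartheta x|^{-1/2})\bar x^{-1/2}$, and hence
\begin{equation}\label{eq:mom}
\vartheta^{1+\mu}\int_0^1(\vartheta x)^j\rho F^l\,dx=\vartheta\int_0^1(\vartheta x)^je^{-\vartheta x}dx+O(\mu),\qquad j=0,1 .
\end{equation}
Integrating (\ref{eq:F}) over $[0,1]$ now gives $2\lambda=\mu\vartheta\coth(\vartheta/2)+O(\mu^2)$.

Let $\chi=\vartheta(x\bar xF'+\mu(1-2x)F)/(2\lambda)$ and $g=e^{-\vartheta x}\chi$. Equation (\ref{eq:F}) says that $g'=-\vartheta e^{-\vartheta x}F$. Thus $g\in C^2[0,1]$, and the definition of $\chi$ becomes $Gg+\frac\vartheta2x\bar xg'=-\lambda g$. For real $\vartheta$ we have $0<\lambda<\lambda_2$, so $\lambda=\lambda_1$ and $\psi_1$ is a multiple of $e^{-\vartheta x/2}\chi$.

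Next, $\chi(1)=-\mu\vartheta F(1)/(2\lambda)$, and $|F(z)/F(x)-1|\le C\mu e^{|\vartheta|(z-x)/4}$ for $z\ge x$. Therefore
$$
\chi(x)=\chi(1)e^{-\vartheta\bar x}+\vartheta\int_x^1e^{-\vartheta(z-x)}F(z)dz
=F(x)\Big[1-\frac{2e^{-\vartheta\bar x}}{1+e^{-\vartheta}}+O(\mu)\Big].
$$
The normalizing constant is $\int g^2e^{\vartheta x}m=(\vartheta^2/2\lambda)\int\rho F^2$, which is given by (\ref{eq:mom}).
\end{proof}

Write $K^{\rm low}_\vartheta(x,y)=\psi_0(x)\psi_0(y)+e^{-\lambda_1t}\psi_1(x)\psi_1(y)$. By (\ref{eq:Z}) and Lemma \ref{lem:eig},
\begin{equation}\label{eq:modes}
|\psi_j(x)\psi_j(y)|\le C\mu\vartheta^{C\mu}e^{-\vartheta w(x,y)},\qquad j=0,1,\quad\vartheta\ge\vartheta_0 .
\end{equation}

\begin{lemma}\label{lem:rem}
For real $\vartheta\ge\vartheta_0$, $|K_\vartheta(x,y)-K_\vartheta^{\rm low}(x,y)|\le Ce^{-c\vartheta-\vartheta w(x,y)}$.
\end{lemma}

\begin{proof}
For $\tau\in[t/2,t]$, the terms of the spectral expansion with $\lambda_j>8\vartheta/t$ contribute at most $e^{-2\vartheta}\sup_zK_\vartheta(z,z;t/4)\le Ce^{-\vartheta}$. This is sufficient because $w\le1/2$.

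Let $R(\tau)$ be the sum of the remaining terms with $j\ge2$, and let $d$ be their number, which we may assume positive. Since $\lambda_j\ge j(j-1)/2-\mu\vartheta/4$, we have $d\le C\sqrt\vartheta$. Lemma \ref{lem:two} and (\ref{eq:modes}) give $|R(\tau)|\le Ce^{\vartheta t/40-\vartheta w}$ on $[t/2,t]$.

The sequence $a_l=R(t/2+lt/(4d))$ is a combination of $d$ geometric sequences with ratios in $(0,r]$, where $r=e^{-\lambda_2t/(4d)}$. Let $\sum_{l<d}\pi_l\zeta^l$ interpolate $\zeta^{2d}$ at these ratios, so that $R(t)=a_{2d}=\sum_{l<d}\pi_la_l$. Newton's interpolation formula gives
$$
\sum_{l<d}|\pi_l|\le\sum_{l<d}\binom{2d}l r^{2d-l}2^l\le9^de^{-\lambda_2t/4},
$$
and the bound on $\lambda_2$ completes the proof.
\end{proof}

\subsection{The likelihood for very strong selection}

We now show that, for large $\vartheta$, the log-likelihood of every transition is strictly concave in $\vartheta^{1/10}$. Let $\mathcal D=\vartheta^2\partial_\vartheta^2+\frac9{10}\vartheta\,\partial_\vartheta$.

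\begin{proposition}\label{prop:tail}
There is $C_0\ge4/t$ such that, for $\vartheta\ge C_0L$ and all $x,y\in[0,1]$,
$$
\mathcal D\big[\vartheta(y-x)/2+\log K_\vartheta(x,y)\big]\le-\mu/20 .
$$
\end{proposition}

\begin{proof}
By the symmetry of $K_\vartheta$ we may assume $x\le y$. Fix $\vartheta_1\ge C_0L$ and put
$$
\xi=x+\mu t/2,\qquad\eta=\bar y,\qquad h(\vartheta)=e^{-\vartheta\xi}+e^{-\vartheta\eta}-2e^{-\vartheta(\xi+\eta)} .
$$
Let $a=\vartheta_1\min(\xi,\eta)$ and $b=\vartheta_1\max(\xi,\eta)$.

\emph{Step 1.} We claim that $\mathcal D\log h(\vartheta_1)\le-c(a+e^{-b})$. With $P=e^a$, $Q=e^b$ and $E=P+Q-2$, the left side is $V+\frac9{10}U$, where
$$
U=\frac{a(2-Q)+b(2-P)}E,\qquad V=\frac{PQ(b-a)^2-2a^2P-2b^2Q}{E^2}.
$$
Suppose that $P\ge2$, and let $r=1-2/E\ge1-2/P$. Then $U\le-ar$. Since $E\ge Q$ and $(b-a)^2P/Q\le4e^{-2}<\frac45\log2$, we also have $V\le\frac45ar-2a^2P/E^2$. Thus $V+\frac9{10}U\le-ar/10-2a^2P/E^2\le-ca$, which suffices because $a\ge\log 2$.

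Suppose that $P\le2$. Then $E^2V\le-Qb[(2-P)b+a]$ and $E\le2Q\min(b,1)$, so $V\le-ce^{-b}$. Furthermore,
$$
E^2(U+V)=(2-P)b(E-bQ)+(2-Q)a(E-aP)-2abPQ .
$$
As $E\le aP+bQ$, the first term is at most $ab$, and so is the second if $Q\le2$. If $Q>2$, the second is at most $-a(Q-2)^2$. Hence $U+V\le-a(1-2/Q)_+^2$, and the claim follows from $V+\frac9{10}U=\frac1{10}V+\frac9{10}(U+V)$.

\emph{Step 2.} Let $\vartheta=\zeta\vartheta_1$ with $|\zeta-1|\le c_0$. The identity
$$
e^{\zeta a}h(\vartheta)=\zeta\int_0^be^{-\zeta s}\big(1+\mathbf 1_{\{s>b-a\}}\big)ds
$$
shows that $|e^{\zeta a}h|\asymp\min(1,b)$ on this disc, if $c_0$ is a small constant. Let $H=Ze^{\vartheta(y-x)/2}K_\vartheta^{\rm low}$. By (\ref{eq:Z}) and Lemma \ref{lem:eig},
$$
H=e^{-\vartheta\eta}+e^{-\vartheta\xi}F(x)F(y)\big[(1-2e^{-\vartheta\bar x})(1-2e^{-\vartheta\eta})+O(\mu)\big].
$$
If $x\ge2/3$, then $b-a\ge\vartheta_1/3$. If $\eta+1/\vartheta_1\le\mu^2$, then $b-a\ge t\sqrt{\vartheta_1}/4$ and $\vartheta_1\ge\mu^{-2}$. In both cases $\eta<\xi$ and $|H/h-1|\le C\vartheta_1e^{-(b-a)/2}\le\mu^2$. In the remaining case $F(x)F(y)=1+O(\mu L)$ and $e^{-\vartheta\bar x}=O(\mu)$, so
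$$
|H/h-1|\le C\mu L\,e^{-(\vartheta_1\xi-a)/2}/\min(1,b).
$$
Note that $\mu L\le C\vartheta_1\xi/C_0$. The last display is therefore at most $C/C_0$ if $b\le1$, and at most $Ca/C_0$ if $b>1$ and $\xi\le\eta$. If $b>1$ and $\eta<\xi$, it is at most $C\mu La$ when $a\ge1$, and at most $C\sqrt\mu L(\mu+e^{-b})$ when $a<1$. Thus, for any $\delta>0$, a large $C_0$ ensures
$$
|H/h-1|\le\delta\min(1,\mu+a+e^{-b}).
$$
Cauchy's estimate gives $|\mathcal D\log(H/h)(\vartheta_1)|\le C\delta(\mu+a+e^{-b})$. In the same way, (\ref{eq:Z}) gives $-\mathcal D\log Z(\vartheta_1)=-\mu/10+O(\mu/\vartheta_1)$.

\emph{Step 3.} By Step 2, $|K_\vartheta^{\rm low}|$ varies by a bounded factor on the disc $|\vartheta-\vartheta_1|\le1$, where it is at least $c\mu^2e^{-\vartheta_1(w+\mu t/2)}$. By Lemma \ref{lem:rem}, the function $K_\vartheta/K_\vartheta^{\rm low}-1$ is $O(\mu^{-2}e^{-c\vartheta_1})$ on the real diameter, and by (\ref{eq:cplx}) it is bounded on the disc. The two-constants theorem and Cauchy's estimate give $|\mathcal D\log(K_\vartheta/K_\vartheta^{\rm low})|\le\mu^2$ at $\vartheta_1$, if $C_0$ is large. Adding the contributions of the three steps, with $\delta$ small, proves the proposition.
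\end{proof}

\subsection{The likelihood near the favoured boundary}

In this subsection the selection parameter is $-\gamma$, so that the favoured boundary is $0$. Fix $0<\varepsilon<1/10$, on which constants may now depend, and put
$$
y=\mu^\varepsilon,\qquad f(\gamma,x)=K_{-\gamma}(x,y),\qquad f_0(\gamma)=K_{-\gamma}(0,0).
$$
Let $\mathcal R=\{\varepsilon A\le\operatorname{Re}\gamma\le(1-4\varepsilon)A,\ |\operatorname{Im}\gamma|\le4\pi/t\}$.

\begin{proposition}\label{prop:corner}
There is $\delta\in(0,\varepsilon)$ such that the following holds for $\gamma\in\mathcal R$ and $x\in[0,y]$.
\begin{itemize}
\item[i)] $(\log f_0)'=(1+o(1))\mu/\gamma$ and $(\log f_0)''=-(1+o(1))\mu/\gamma^2$.
\item[ii)] The first two derivatives of $\log f(\cdot,0)$ are $O(\mu^\delta)$.
\item[iii)] There are functions $v,b,e$, analytic in $\gamma$ and real for real $\gamma$, with
$$
\partial_\gamma\log f(\gamma,x)=\frac{v'(\gamma)e^{v(\gamma)}}{x+e^{v(\gamma)}}+b(\gamma)+e(\gamma,x).
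$$
Here $e(\gamma,0)=0$, both $e$ and $\partial_\gamma e$ are $O(\mu^\delta)$, $b=-t/2+o(1)$, $b'=o(1)$, and
$$
v=t\gamma/2-(1-\varepsilon)L+O(\log L),\qquad v'=t/2+o(1),\qquad v''=o(1/L).
$$
\end{itemize}
\end{proposition}

\begin{proof}
The estimates on $\mathcal R$ below also hold when $\mathcal R$ is enlarged by any fixed amount, so they may be differentiated by Cauchy's formula. Note that $\lambda_2\ge\gamma/2-5$ for real $\gamma\le A$.

\emph{Step 1.} We show that, for real $\gamma\in[\varepsilon A/2,(1-3\varepsilon)A]$,
\begin{equation}\label{eq:diag}
f(\gamma,y)=(1+o(1))\,\gamma^2y^2e^{t-\gamma t/2}.
\end{equation}
The right side exceeds $\mu^{1-\varepsilon}$, so the terms $j=0,1$ of the spectral expansion are negligible by (\ref{eq:modes}). The terms with $\lambda_j>\lambda_*=\gamma/2+C'\log\gamma$ sum to at most $e^{-\lambda_*(t-1/\gamma)}K_{-\gamma}(y,y;1/\gamma)$. By Lemma \ref{lem:neutral} this is negligible if $C'$ is large. Let $\mathcal J$ be the set of remaining indices.

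Put $g_j=e^{\gamma z/2}\psi_j$, $\rho=(z\bar z)^\mu e^{-\gamma z}$ and $h_j=g_j'/\sqrt{2\lambda_j}$ for $j\ge1$. The $h_j$ are orthonormal in $L^2(\rho)$. They are complete, because the expansion of a polynomial in the $g_j$ converges in the energy norm. Differentiating the equation for $g_j$ gives $\mathcal Bh_j=2\lambda_jh_j$, where
$$
\mathcal Bh=-\rho^{-1}(z\bar z\rho h')'+\big(\gamma(1-2z)+2\mu\big)h .
$$
Let $z_1=(\log\gamma)/(2\gamma)$ and $j\in\mathcal J$. Integrating this equation from $0$ shows that $|h_j'|\le C\sqrt\gamma\log\gamma\,\sup_{[0,z_1]}|h_j|$ on $[0,z_1]$. Hence $h_j=(1+o(1))h_j(0)$ on that interval. The equation for $g_j$ at $z=0$ gives $g_j(0)=-\mu g_j'(0)/(2\lambda_j)$. With $\chi_1=\sqrt\gamma\,\mathbf 1_{[0,z_1]}$ and inner products in $L^2(\rho)$, we conclude that
$$
\psi_j(y)^2=(1+o(1))\,\gamma y^2h_j(0)^2=(1+o(1))\,\gamma^2y^2\langle h_j,\chi_1\rangle^2 .
$$
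Now let $\chi=\sqrt\gamma(1+2z)$. Then $\|\chi_1\|\to1$ and $\|\chi-\chi_1\|\to0$, while
$$
(\mathcal B-\gamma+2)\chi=\sqrt\gamma\,\big(8(1+\mu)z-6\gamma z^2\big)
$$
has norm $O(1/\gamma)$. So the measure with masses $\langle h_j,\chi_1\rangle^2$ at the points $\lambda_j-\gamma/2$ tends to the unit mass at $-1$. For $j\in\mathcal J$ these points are at least $-5$, and (\ref{eq:diag}) follows.

\emph{Step 2.} Let $\gamma_1$ be real and within a bounded distance of $\mathcal R$. On the disc $|\gamma-\gamma_1|<2\sqrt{\gamma_1}$, the ratio of $f(\gamma,y)$ to $\gamma^2y^2e^{t-\gamma t/2}$ is bounded, by (\ref{eq:diag}) and the second inequality in (\ref{eq:cplx}). It tends to $1$ on the real diameter. By Vitali's theorem, (\ref{eq:diag}) holds on $|\gamma-\gamma_1|\le\sqrt{\gamma_1}$. Hence on $\mathcal R$
\begin{equation}\label{eq:diag2}
\partial_\gamma\log f(\gamma,y)=-t/2+o(1),\qquad\partial_\gamma^2\log f(\gamma,y)=o(1/L).
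\end{equation}

\emph{Step 3.} We continue the kernel to complex $x$. Let $P_j$ be the orthonormal polynomials of $L^2(m)$, so that $GP_j=-r_jP_j$ with $r_j=j(j+2\mu-1)/2$. Since $m\ge1$, expansion in Legendre polynomials gives $|P_j(x)|\le C^{j+1}$ for $|x|\le1$. Multiplication by $\phi$ is pentadiagonal in this basis. For $\tau\in[t/2,t]$, $j\ge j'$ and any $a>0$, the Dyson series therefore bounds the $(j,j')$ entry of $e^{\tau(G-\phi)}$ by
$$
\sum_{l\ge0}\frac{(5\tau\|\phi\|_\infty)^l}{l!}e^{-\tau r_{(j-2l)_+}}\le C_ae^{-aj}e^{C_a\|\phi\|_\infty}.
$$
Thus $K_{-\gamma}(x,y';\tau)$ is analytic in $(\gamma,x)$ for $|x|<1$ and $y'\in[0,1]$, and it is bounded by $e^{CL^2}$ for $\gamma\in\mathcal R$. For $y'\in\{0,y\}$, Lemma \ref{lem:two} and (\ref{eq:cplx}) give
\begin{equation}\label{eq:cx}
|K_{-\gamma}(x,y';\tau)|\le\mu^{-o(1)}\big(\mu+y'e^{-\tau\operatorname{Re}\gamma/2}\big)
\end{equation}
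when $x\in[0,1/2]$. In the disc $|x|<1/2$ slit along this segment, the circle has harmonic measure at most $C|x|^{1/2}$. By the two-constants theorem, (\ref{eq:cx}) holds for all complex $|x|\le L^{-4}$. It then holds also for the first two derivatives in $x$ on $|x|\le3y$.

\emph{Step 4.} Let $\gamma\in[\varepsilon A/2,A]$ be real. At $x=0$ the backward equation reads $\partial_\tau K=\frac\mu2\partial_xK+\frac{\mu\gamma}4K$. The bound (\ref{eq:cx}) and its derivative are valid on this range too, so
$$
\sum_{j\ge2}e^{-\lambda_jt}\psi_j(0)^2\le-e^{-\lambda_2t/2}\,\partial_\tau K_{-\gamma}(0,0;t/2)\le\mu^{2-o(1)}e^{-\gamma t/4}.
$$
By reflection, (\ref{eq:Z}) and Lemma \ref{lem:eig}, the two leading terms are
$$
\frac1{Z_0(\gamma)}-\frac{\mu e^{-\gamma}}{1+e^{-\gamma}}\qquad\text{and}\qquad\frac{\mu e^{-\gamma}}{1+e^{-\gamma}},
$$
each with error $O(\mu^2\gamma e^{-\gamma/2})$. Hence $f_0-1/Z_0=O(\mu^{2+2\delta})$ for some $\delta\in(0,\varepsilon/2]$. By (\ref{eq:cplx}) this difference is at most $\mu^{-C}$ for $|\operatorname{Im}\gamma|\le\sqrt L$, so the two-constants theorem makes it $O(\mu^{2+\delta})$ on $\mathcal R$. Statement i) follows by differentiating (\ref{eq:Z}) on discs of radius $|\gamma|/2$.

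\emph{Step 5.} By symmetry and Step 3 with $y'=0$,
$$
f(\gamma,0)=f_0(\gamma)+O(y\mu^{1-o(1)})=\mu(1+O(\mu^\delta)),
$$
which gives ii). By (\ref{eq:diag}) and Step 3 with $y'=y$, both $f(\gamma,0)$ and $y^2\partial_x^2f(\gamma,x)$ are $O(\mu^\delta|f(\gamma,y)|)$ for $|x|\le3y$. Consequently $\partial_xf(\gamma,x)=y^{-1}f(\gamma,y)(1+O(\mu^\delta))$ on this disc. By Rouch\'e's theorem $f(\gamma,\cdot)$ has a single zero $-e^{v(\gamma)}$ there, which is analytic in $\gamma$, and
$$
e^{v(\gamma)}=\frac{\mu y}{f(\gamma,y)}(1+O(\mu^\delta)),\qquad
f(\gamma,x)=(x+e^{v(\gamma)})\frac{f(\gamma,y)}y(1+O(\mu^\delta)).
$$
Taking logarithmic derivatives and using (\ref{eq:diag}) and (\ref{eq:diag2}) gives iii).
\end{proof}

\section{Counting the local maxima}\label{sec:count}

\subsection{Upper bound}

We first locate a region that is free of zeros of the likelihood, whatever the data.

\begin{lemma}\label{lem:free}
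There is $c_1\in(0,\pi/t]$, depending only on $t$, with the following property. Fix $\varepsilon\in(0,1/4)$ and $R,C_1>0$, and let $\Omega$ be the union of the three sets
\begin{gather*}
\{|\operatorname{Re}\vartheta|\le A,\ |\operatorname{Im}\vartheta|\le c_1\},\\
\{\varepsilon A\le\operatorname{Re}\vartheta\le C_1L,\ |\operatorname{Im}\vartheta|\le(1-\varepsilon)2\pi/t\},\\
\{(1+\varepsilon)A\le\operatorname{Re}\vartheta\le C_1L,\ |\operatorname{Im}\vartheta|\le R\}.
\end{gather*}
Then $K_\vartheta(x,y)$ has no zeros in $\Omega$, and $\partial_\vartheta\log K_\vartheta(x,y)$ is bounded there uniformly in $x$, $y$ and $\mu$.
\end{lemma}

\begin{proof}
The function $\Lambda(s)=-\log\mathbb Ee^{-sI/8}$ is concave and increasing, with $\Lambda(0)=0$. By Lemma \ref{lem:two}, $\Lambda(\gamma^2)\le C(1+\gamma)$, so $\Lambda'(s)\le Cs^{-1/2}$ for $s\ge1$. With (\ref{eq:cplx}), this gives
\begin{equation}\label{eq:ratio}
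|K_{\gamma+\zeta}|\le C_{R'}K_\gamma\qquad\text{for }|\zeta|\le R'\text{ and real }\gamma=O(L).
\end{equation}
Schwarz's lemma, with $R'=1$, settles the first set.

For the other two sets it suffices, by (\ref{eq:ratio}), to bound $|K_{\gamma+iv}|/\tilde K_\gamma$ from below. Let $\mathbb E_\gamma$ refer to the bridge law reweighted by $e^{-\gamma^2I/8}$, and let $W=\gamma I/4$. The bound on $\Lambda'$ gives $\mathbb E_\gamma e^W\le C$. Hence, for bounded $v$,
\begin{equation}\label{eq:char}
K_{\gamma+iv}/\tilde K_\gamma=\mathbb E_\gamma e^{-ivW+v^2W/(2\gamma)-(\gamma+iv)J/2}=\mathbb E_\gamma e^{-ivW}+o(1).
\end{equation}
For fixed $a>0$ we have $\mathbb E_\gamma e^{(1-a^2)\gamma W/2}=\tilde K_{a\gamma}/\tilde K_\gamma$. By Lemma \ref{lem:two}, the logarithm of this ratio is at most
$$
-(a-1)\gamma w+o(\gamma)\quad\text{if }a>1,\qquad(1-a)\gamma(w+t/2)+o(\gamma)\quad\text{if }a<1 .
$$
Taking $a$ close to $1$ in Chernoff's bound shows that $W\in[w-\delta,w+t/2+\delta]$ with probability $1-o(1)$, for each fixed $\delta>0$. If $|v|\le(1-\varepsilon)2\pi/t$ and $\delta$ is small, then (\ref{eq:char}) has modulus at least $\cos(|v|(t/4+\delta))-o(1)$, which is bounded away from zero.

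If $\gamma\ge(1+\varepsilon)A$, then $e^{-a\gamma t/2}\le\mu$ for $a$ close to $1$, and the term $t/2$ disappears from the bounds above. Thus $W-w\to0$ in probability, and (\ref{eq:char}) has modulus $1-o(1)$ for $|v|\le R$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $t,\varepsilon>0$ and let $\mu$ be sufficiently small. For every $n\ge1$ and all observations in $(0,1)$, $\mathcal L^n(\vartheta)\to0$ as $|\vartheta|\to\infty$, so that an MLE exists. For every $\kappa\in(0,\infty]$, the likelihood equation has at most
$$
\mu^{-\varepsilon}\min(e^{\kappa t/4},\mu^{-1/4})
$$
real roots with $|\vartheta|\le\kappa$, counted with multiplicity.
\end{theorem}

\begin{proof}
By reflection we consider only $\vartheta\ge0$. By (\ref{eq:modes}) and Lemma \ref{lem:rem},
\begin{equation}\label{eq:coerc}
p_\vartheta(x,y;t)\le Cm(y)\vartheta^{C\mu}e^{-\vartheta\min(x,\bar y)},\qquad\vartheta\ge\vartheta_0,
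\end{equation}
which proves the first statement. By Proposition \ref{prop:tail}, $\vartheta^{9/10}\partial_\vartheta\log\mathcal L^n$ has negative derivative on $[C_0L,\infty)$, so this half-line contains at most one root.

Apply Lemma \ref{lem:free} with small $\varepsilon$, $C_1=2C_0$ and $R=C_0/\varepsilon$. For a suitable constant $C_\varepsilon$, the function $S=(C_\varepsilon n)^{-1}\partial_\vartheta\log\mathcal L^n$ is analytic and satisfies $|S|\le1$ on $\Omega$. With $r=c_1/8$, define
$$
E(u)=-\log\max_{|\vartheta-u|\le r}|S(\vartheta)|,\qquad0\le u\le C_0L .
$$

We first bound $E$ at the two ends. Proposition \ref{prop:tail} and Cauchy's estimate give $E(C_0L)\le2L$. At $\vartheta=0$ we have $\partial_\vartheta^2\log K_\vartheta=(\operatorname{Var}J-\mathbb EI)/4$, with $\operatorname{Var}J\le\mu^2t^2/4$. Restrict the integral defining $\mathbb EI$ to times in $[t/3,2t/3]$ and positions in $[1/3,2/3]$. Lemma \ref{lem:neutral} then gives
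$$
\mathbb EI\ge c\,\frac{(\mu+x)(\mu+y)}{\mu+xy}\cdot\frac{(\mu+\bar x)(\mu+\bar y)}{\mu+\bar x\bar y}\ge c\mu,
$$
because both fractions are at least $\mu$ and one of them is at least $1$. Therefore
\begin{equation}\label{eq:zero}
\partial_\vartheta^2\log\mathcal L^n(0)\le-c\mu n,
\end{equation}
and $E(0)\le2L$.

Next we propagate these bounds. Let $u<u'$ and $h\ge c_1$, and suppose that the rectangle $[u-h,u'+h]\times[-h,h]$ lies in $\Omega$. In this rectangle, the disc of radius $r$ about $u$ has harmonic measure at least $c_he^{-\pi(u'-u)/(2h)}$ at every point within $r$ of $u'$. This follows by comparison with the harmonic function
$\cos(\pi\operatorname{Im}\vartheta/2h)\sinh(\pi(u'+h-\operatorname{Re}\vartheta)/2h)$.
The roles of $u$ and $u'$ are symmetric. By the two-constants theorem, $E(u)$ and $E(u')$ thus differ by a factor of at most $C_he^{\pi(u'-u)/(2h)}$.

Starting from $0$, use $h=c_1$ up to $2\varepsilon A$, and then $h=(1-\varepsilon)2\pi/t$ up to $A/2$. Starting from $C_0L$, use $h=R$ down to $(1+2\varepsilon)A$, and then $h=(1-\varepsilon)2\pi/t$ down to $A/2$. We obtain
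$$
E(u)\le\mu^{-C\varepsilon}\exp\Big(\frac t4\min\big(u,(A-u)_+\big)\Big),\qquad0\le u\le C_0L .
$$
Apply Jensen's formula on the disc of radius $4r$ about a point where the maximum defining $E(u)$ is attained. It shows that $S$ has at most $E(u)/\log2$ zeros in $[u-r,u+r]$. Cover $[0,\min(\kappa,C_0L)]$ by $O(L)$ such intervals. Since $e^{At/8}=\mu^{-1/4}$ and $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Lower bound}

We need one fact about rational functions. The factor $N^2$ in its hypothesis is what matches the exponent of Theorem \ref{th:upper}.

\begin{lemma}\label{lem:rat}
Let $Q(x)=a_0+\sum_{j=1}^Na_j/(x+z_j)$ with $z_j>0$. Suppose that $N^2x_-/z_j\le\eta$ and $N^2z_j/x_+\le\eta$ for all $j$, where $x_\pm>0$ and $\eta$ is smaller than an absolute constant. Put
$$
\|Q\|=|Q(0)|+|Q(\infty)|+\int_{x_-}^{x_+}|Q(x)|\frac{dx}x .
$$
Then, with suprema taken over complex $x$,
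$$
\Delta:=\sup_{|x|\le x_-}|Q(x)-Q(0)|+\sup_{|x|\ge x_+}|Q(x)-Q(\infty)|\le C\eta\|Q\| .
$$
\end{lemma}

\begin{proof}
Let $r=\min_j\sqrt{z_j}/(2N)$ and $\Pi(s)=\prod_j(\sqrt{z_j}+is)/(\sqrt{z_j}-is)$. Then $|\Pi|=1$ on the real line, and $|\Pi|\ge1/3$ for $|s|\le r$. The function $\Pi(s)Q(s^2)$ is bounded and analytic in the upper half-plane, so its modulus is at most the Poisson integral of $|Q(\sigma^2)|$, $\sigma\in\mathbb R$.

The integral of the Poisson kernel over the half-disc of radius $r$ is at most $Cr\min(1,r^2/\sigma^2)$. Since $Q(s^2)$ is even, the mean value inequality yields
$$
\sup_{|x|\le r^2/4}|Q(x)|\le C\int_0^\infty|Q(\sigma^2)|\min\Big(\frac\sigma r,\frac r\sigma\Big)\frac{d\sigma}\sigma\le C(\|Q\|+\Delta).
$$
By Schwarz's lemma, the first supremum in $\Delta$ is at most $C\eta(\|Q\|+\Delta)$. The substitution $x\mapsto1/x$ gives the same bound for the second, and the lemma follows.
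\end{proof}

\begin{theorem}\label{th:lower}
Let $t,\varepsilon_0>0$ and $u\in(0,1)$, and let $\mu$ be sufficiently small. Take any
$$
N\le\mu^{\varepsilon_0-\min(u,1-u)/2}
$$
distinct points of $[uA-1,uA]$, and assign a sign to each. Then, for some $n$, there is a nonempty open set of observations in $(0,1)^{n+1}$ for which $\partial_\vartheta\log\mathcal L^n$ has the assigned sign at each of these points.
\end{theorem}

\begin{proof}
Call the points $\gamma_1,\dots,\gamma_N$. By reflection we may work with $\gamma=-\vartheta$. Apply Proposition \ref{prop:corner} with $\varepsilon<\min(u,1-u,\varepsilon_0)/10$. We claim that the vectors
\begin{equation}\label{eq:vec}
\big((\log f_0)'(\gamma_j)\big)_{j\le N}\qquad\text{and}\qquad\big(\partial_\gamma\log f(\gamma_j,x)\big)_{j\le N},\quad x\in[0,y],
\end{equation}
generate $\mathbb R^N$ as a convex cone.

The claim implies the theorem. Write the vector of assigned signs as a finite nonnegative combination of the vectors (\ref{eq:vec}). Form a series by concatenating a block of zeros and, for each $x$ that occurs, a block alternating between $x$ and $y$. Take the block lengths to be $M$ times the coefficients, rounded down. In (\ref{eq:K}) the exponential factors telescope and $K$ is symmetric. The vector of scores is therefore $M$ times the vector of signs, up to an error that stays bounded as $M\to\infty$. For large $M$ the signs are as required. By continuity they persist on a neighbourhood of this series, which meets the open cube.

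Suppose that the claim fails. Then some nonzero $(c_j)\in\mathbb R^N$ has nonnegative inner product with all the vectors (\ref{eq:vec}). Put $z_j=e^{v(\gamma_j)}$ and
$$
Q(x)=\sum_jc_j\Big[\frac{v'(\gamma_j)z_j}{x+z_j}+b(\gamma_j)\Big].
$$
The map $v$ is univalent on $\mathcal R$, since $\operatorname{Re}v'>0$. Its image contains the rectangle $\mathcal V=[v_-,v_+]\times[-\pi,\pi]$, where $v_-=v(2\varepsilon A)$ and $v_+=v((1-5\varepsilon)A)$. Let $x_\pm=e^{v_\pm}$. Then $x_+<y$, and
$$
x_-/z_j=\mu^{u-2\varepsilon+o(1)},\qquad z_j/x_+=\mu^{1-u-5\varepsilon+o(1)} .
$$
Hence Lemma \ref{lem:rat} applies with $\eta=\mu^\varepsilon$.

For $T$ analytic on $\mathcal R$, define $\hat T$ on $\mathcal V$ by $\hat T(v(\gamma))=T(\gamma)/v'(\gamma)$. The residue theorem gives
\begin{equation}\label{eq:res}
\sum_jc_jT(\gamma_j)=-\frac1{2\pi i}\oint_{\partial\mathcal V}Q(-e^\zeta)\hat T(\zeta)\,d\zeta .
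\end{equation}
By Lemma \ref{lem:rat}, $\oint|Q(-e^\zeta)||d\zeta|\le C\|Q\|$. Taking $T=e(\cdot,x)$ shows that $|\sum_jc_je(\gamma_j,x)|\le C\mu^\delta\|Q\|$. The choice of $(c_j)$, together with Lemma \ref{lem:rat} at $x_+$, now gives
\begin{equation}\label{eq:pos}
Q(x)\ge-C\mu^\delta\|Q\|\qquad\text{for }x\in[0,x_+]\cup\{\infty\}.
\end{equation}

Now take $T=(\log f_0)'+\mu\,\partial_\gamma\log f(\cdot,0)$. Since $e(\gamma,0)=0$, the left side of (\ref{eq:res}) is at least $\mu Q(0)$. By Proposition \ref{prop:corner}, and in particular by $v''=o(1/L)$,
$$
\hat T=(1+o(1))\frac{2\mu}{t\gamma},\qquad\hat T'=\frac{T'}{v'^2}-\frac{Tv''}{v'^3}=-(1+o(1))\frac{4\mu}{t^2\gamma^2}.
$$
As $\hat T$ is real on the real axis, the quantities
$$
\omega(x)=-\frac1\pi\operatorname{Im}\hat T(\log x+i\pi),\qquad
\omega_\pm=\frac1{2\pi}\int_{-\pi}^\pi\hat T(v_\pm+is)\,ds
$$
are positive, with $\omega(x)\asymp\mu/L^2$ and $\omega_\pm\asymp\mu/L$. On the vertical sides of $\mathcal V$, Lemma \ref{lem:rat} lets us replace $Q$ by $Q(0)$ and $Q(\infty)$. Then (\ref{eq:res}) yields
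$$
(\mu-\omega_-)Q(0)+\omega_+Q(\infty)+\int_{x_-}^{x_+}Q(x)\,\omega(x)\frac{dx}x\le C\mu^{1+\varepsilon}\|Q\| .
$$
All weights on the left are at least $c\mu/L^2$, and their total mass is $O(\mu)$. By (\ref{eq:pos}), the left side is at least $(c\mu/L^2-C\mu^{1+\delta})\|Q\|$. For small $\mu$ this forces $Q\equiv0$. The $z_j$ are distinct, so all $c_j$ vanish, which is a contradiction.
\end{proof}

The two theorems together give our main result.

\begin{corollary}\label{cor:main}
Let $t,\varepsilon>0$. For all sufficiently small $\mu$ and all $\kappa\in(0,\infty]$,
$$
\mu^{\varepsilon}\min(e^{\kappa t/4},\mu^{-1/4})\le\mathcal N(\mu,\kappa)\le\mu^{-\varepsilon}\min(e^{\kappa t/4},\mu^{-1/4}).
$$
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. The minimum equals $\mu^{-u_\kappa/2}$, where $u_\kappa=\min(\kappa/A,1/2)$. If $u_\kappa\le2\varepsilon$, one local maximum suffices. The series $(1/2,1/2)$ has one at $0$, by reflection and (\ref{eq:zero}). Otherwise, let $u$ be the largest multiple of $\varepsilon/2$ not exceeding $u_\kappa$, so that only finitely many values of $u$ occur. Apply Theorem \ref{th:lower} with $\varepsilon_0=\varepsilon/4$ and alternating signs. This produces at least $\lfloor N/2\rfloor$ local maxima in $[uA-1,uA]$, where $N=\lfloor\mu^{\varepsilon/4-u/2}\rfloor$.
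\end{proof}

\section{A series with more than one maximizer}\label{sec:tie}

Local maxima alone do not contradict the uniqueness assumption in \cite{GN}, which concerns the global maximum. We now show that this assumption can also fail.

\begin{corollary}\label{cor:tie}
For every $t>0$ and all sufficiently small $\mu$, there are observations in $(0,1)$ for which $\mathcal L^n$ has at least two global maximizers.
\end{corollary}

\begin{proof}
We work with $\gamma=-\vartheta$. Take $\varepsilon=1/20$ in Proposition \ref{prop:corner}, and put $\gamma_*=A/2$ and $x_*=e^{v(\gamma_*)}$. Let $\sigma(x,x')\in\mathbb R^2$ consist of the first two derivatives of $\gamma\mapsto\log K_{-\gamma}(x,x')$ at $\gamma_*$. Then
$$
\sigma(0,0)=\frac\mu{\gamma_*}\big[(1,0)+o(1)\big],\qquad\sigma(x_*,y)=\Big(-\frac t4,\frac{t^2}{16}\Big)+o(1).
$$
By the proof of Lemma \ref{lem:free}, the first coordinate of $\sigma(1/2,1/2)$ is $-\mathbb E_{\gamma_*}W+o(1)\le-1/2+o(1)$. The polygonal line through these three points, in this order, therefore avoids the half-line $\{0\}\times(-\infty,0]$.

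Fix a small $\mu$. The last statement remains true with $(\eta,\eta)$ in place of $(0,0)$, for small $\eta>0$. By (\ref{eq:Z}) and Lemmas \ref{lem:eig} and \ref{lem:rem}, $K_{-\gamma}(\eta,\eta)$ is bounded over $\gamma\le\gamma_*$ and $\eta\le1/4$. On the other hand, $K_{-\gamma}(\eta,\eta)\ge e^{-\gamma\eta}/Z(\gamma)$, and $Z(\gamma)\to0$ as $\gamma\to\infty$. So we may choose $\eta$ such that every maximizer for the constant series $\eta$ exceeds $\gamma_*$.

Deform this series continuously, one entry at a time from left to right, into the series alternating between $x_*$ and $y$. Then deform the latter in the same way into the constant series $1/2$. Throughout, the first two derivatives of $n^{-1}\log\mathcal L^n$ at $\gamma_*$ stay within $O(1/n)$ of the polygonal line. For large $n$, the point $\gamma_*$ is thus never a local maximum.

By (\ref{eq:coerc}), the maximizers remain in a compact set during the deformation. If the maximizer were always unique, it would vary continuously. It would start above $\gamma_*$ and, by reflection, end at $0$. It would then pass through $\gamma_*$, which is impossible.
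\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined, up to a factor $\mu^{o(1)}$, the largest number of local maxima of the selection likelihood of an equally spaced Wright-Fisher series, on every symmetric parameter interval. These maxima belong to the exact likelihood. The Monte Carlo likelihood of \cite{GN} converges to it uniformly on compact sets, so it inherits them once the number of simulations is large. In general, a local search over $\vartheta$ therefore does not certify the MLE.

Our results describe the worst case. The series in Theorem \ref{th:lower} are long and specially constructed, and we do not claim that they are typical. Nor have we made the threshold on $\mu$ explicit. Natural next questions are the number of local maxima for typical data, and the counterpart of (\ref{eq:main}) for unequal spacings or unequal mutation rates.

\end{document}
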